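# A Square Root Law for Fourier-like Sums and (Deep) ReLU Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Daubechies, DeVore, Foucart, Hanin, and Petrova showed that ReLU networks of width $W$ produce any sum of $k$ triangle waves with frequencies at most $\lambda$ using $O(kW\log\lambda)$ parameters. We study how much of the overhead $W\log\lambda$ is necessary.

With arbitrary architectures and real weights, the number of parameters needed to produce all $k$ waves to accuracy $0\le\varepsilon\le1/\log\lambda$ has the exact order
$$\log\lambda+k\min\Big\{\log\frac1\varepsilon,\ \sqrt{\log\lambda},\ \frac{\log\lambda}{\log k}\Big\},$$
both for the worst and for most sets of frequencies. For sums produced by fully connected networks, we replace the overhead by its square root $\sqrt{W\log\lambda}$, for most sets of frequencies and a wide range of $k$ and $W$. This is optimal when the operations that compute the weights from the coefficients are also counted. At fixed width, a slightly weaker upper bound holds for every set of frequencies.

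**AMS subject classification:** 41A25, 41A46, 68Q17, 68T07

**Key Words:** ReLU networks, triangle waves, Riesz basis, lower bounds, addition chains

## 1. Introduction

Rapid oscillation is the standard example of what a neural network gains from depth. Composing the hat function with itself produces a triangle wave of frequency $\lambda$ with $O(\log\lambda)$ parameters, and a count of linear pieces shows that this order is optimal [17]. Nonlinear approximation, however, uses many waves, with frequencies that depend on the target function. The present article asks whether each of them must be paid for separately.

Let $\|u\|$ be the distance from $u$ to the nearest integer, and put
$$\mathcal C(u):=1-4\|u\|,\quad \mathcal S(u):=\mathcal C(u+3/4),\quad \mathcal C_n(x):=\mathcal C(nx),\quad \mathcal S_n(x):=\mathcal S(nx).$$
Daubechies, DeVore, Foucart, Hanin, and Petrova [6] proved that $(\mathcal C_n,\mathcal S_n)_{n\ge1}$ is a Riesz basis for the mean zero functions in $L_2[0,1]$. For a set $\Lambda\subset\{1,\dots,\lambda\}$ of $k$ frequencies, they considered
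$$\mathcal F_\Lambda:=\operatorname{span}\{\mathcal C_n,\mathcal S_n:\ n\in\Lambda\}.$$
Their Theorem 6.2 places $\mathcal F_\Lambda$ in the set $\Upsilon^{W,L}$ of outputs of networks of width $W$ and depth $L$, with a number of parameters
$$n(W,L)\le C\,kW\log\lambda,\qquad 6\le W\le k. \tag{1}$$
Their Remark 6.1 points out that this exceeds the dimension of $\mathcal F_\Lambda$ by both the width and the logarithm.

The system has since been extended to several variables [15] and applied to Sobolev and Barron classes [14]. Its optimal Riesz bounds are now known [2], see also [5]. The networks in [6, 14, 15] devote a separate subnetwork to each frequency, as do the recent constructions for trigonometric sums in [10]. We know of no earlier improvement of (1). One can be borrowed from the addition chains of Yao [19] and Pippenger [13], which form $k$ integers up to $\lambda$ with $O(\log\lambda+k\log\lambda/\log(k\log\lambda))$ additions. This saves only a logarithmic factor. Networks can also multiply by real constants, and we shall see that this saves much more.

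We first ask for the size of a network with arbitrary architecture that outputs all the waves with frequencies in $\Lambda$. Theorems 3.1 and 4.1 determine its order. When $\log k\le\sqrt{\log\lambda}$, exact production costs
$$\log\lambda+k\sqrt{\log\lambda},$$
and accuracy $2^{-\sqrt{\log\lambda}}$ is already as expensive as exactness. The same order holds for a single scalar function, a sum of $k$ elements of the multivariate basis of [15] with all coefficients equal to one. These lower bounds assume nothing about depth or weights. They exceed what linear regions or VC dimension can give, see Remark 4.1.

In §5 we return to the networks of [6]. For every $\Lambda$ with $k\ge\log\lambda$, depth $O(k\sqrt{\log\lambda\,\log\log\lambda})$ suffices at fixed width. For most $\Lambda$, and in a wide range of $k$ and $W$, we improve (1) to
$$n(W,L)\le C\,k\sqrt{W\log\lambda}. \tag{2}$$
These networks produce the sum without forming its terms. This is essential: at fixed width, the order $k\log\lambda$ of [6] is optimal among networks that do form the terms (Proposition 5.3).

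In §6 we prove that (2) is optimal for every method that computes the weights from the coefficients with $O(n(W,L))$ operations, as the methods of [6] and of this article do. We do not know whether this hypothesis can be removed for univariate sums.

## 2. Preliminaries and notation

Logarithms are to base 2, and $\{u\}$ is the fractional part of $u$. Throughout, $\lambda$ is a sufficiently large integer,
$$\ell:=\log\lambda,\qquad 2\le k\le\lambda,\qquad \Lambda=\{n_1,\dots,n_k\}\subset\{1,\dots,\lambda\}.$$
A statement holds for *most* $\Lambda$ if it fails for a proportion at most $\lambda^{-1/3}$ of these sets. Constants are absolute unless a dependence is indicated.

**Definition 2.1.** A *network* is a directed acyclic graph with input nodes, neurons, and output nodes. A neuron applies $u\mapsto u_+$ to an affine function of its predecessors. An output node has no successors and is an affine function of its predecessors. The *size* is the number of weights and biases, that is, the number of edges plus the number of nodes other than inputs.

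The fully connected network with one input, one output, and $L$ hidden layers of width $W$ has size $n(W,L)$, with $W^2L/2\le n(W,L)\le2W^2L$ for $W,L\ge2$. We regard the elements of $\Upsilon^{W,L}$ as functions on $[0,1]$.

Let $N(\Lambda,\varepsilon)$ be the least size of a network with one input whose $2k$ outputs are within $\varepsilon$ of the functions $\mathcal C_n,\mathcal S_n$, $n\in\Lambda$, uniformly on $[0,1]$. Let $N(G_\Lambda)$ be the least size of a network producing the scalar function
$$G_\Lambda(x,\phi):=\sum_{j=1}^k\mathcal C(n_jx+\phi_j),\qquad (x,\phi)\in[0,1]^{k+1}.$$
We compare these numbers with
$$\Phi(k,\lambda,\varepsilon):=\ell+k\min\{\log(1/\varepsilon),\ \sqrt\ell,\ \ell/\log k\},\qquad \log(1/0):=\infty.$$

If $H$ is the hat function on $[0,1]$, then
$$\mathcal C(u)=1-2H^{\circ(m+1)}(2^{-m}u),\qquad 0\le u\le2^m. \tag{3}$$
Thus $\mathcal C$ is produced on $[0,2^m]$ with size $O(m)$.

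A *pattern* declares each neuron on or off. It is *valid* at an input if the neurons that are on have nonnegative arguments and the others have nonpositive arguments. Consider a network of size $N$ with $U$ neurons, and replace each ReLU by the identity or by zero according to a pattern. Every argument and output becomes an affine function of the input, whose coefficients are polynomials of degree at most $N$ in the parameters. By induction along the graph, the pattern is valid exactly on the polyhedron given by the $U$ resulting affine inequalities. In particular, an output has at most $2^U$ affine pieces on any line.

## 3. ReLU networks share work between frequencies

**Theorem 3.1.** *For every $\Lambda$ and $0\le\varepsilon\le1/\ell$,*
$$N(\Lambda,\varepsilon)\le C\,\Phi(k,\lambda,\varepsilon),\qquad N(G_\Lambda)\le C\,\Phi(k,\lambda,0).$$

The proof is in §3.2. We first set up a description of networks that will also be used in §5.

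### 3.1 Networks as programs

The devices in this subsection are known. They are bit extraction [3], the storage of lists in real numbers [16], Kronecker's packing of integers, and the removal of exceptional sets by a median [9]. We put
$$b:=\lceil2\ell\rceil+4,\qquad Q:=2^b,\qquad \Xi:=\{0,1/Q,\dots,1-1/Q\},$$
and write $\xi=\sum_{i=1}^b\beta_i2^{-i}$ for the binary expansion of $\xi\in\Xi$.

A *program* acts on real registers that initially hold $\xi\in\Xi$, a number $y\in[-2,2]$, and zeros. A step applies an affine map to the registers, followed by simultaneous *gates* $r\leftarrow r\,\mathbf 1_{\{r'\ge0\}}$ on distinct registers $r$. Every tested value $r'$ must depend on $\xi$ alone. There are then finitely many tested values, and all registers stay bounded. Hence, for a large constant $K$,
$$r\,\mathbf 1_{\{r'\ge0\}}=(r-K(-r')_+)_+-(-r-K(-r')_+)_+ .$$
Since also $r=r_+-(-r)_+$, a program with $w$ registers and $T$ steps is realized by a network of width $O(w)$ and depth $O(T)$. When the architecture is free, unchanged registers need not be copied, so a gate or a two-term affine combination has size $O(1)$.

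We call a program *narrow* if it has $O(1)$ registers. Narrow programs can do the following with data that depend only on $\xi$.

- Any instruction can be made conditional on a test. Thus a loop with a fixed body and at most $T$ iterations takes $O(T)$ steps.
- A list of bits is stored as a dyadic number in $[0,1)$. Removing or inserting a first bit, inserting a prescribed string at the front, and copying the list each take $O(1)$ steps. Reversing $m$ bits takes $O(m)$ steps.
- The integer part of a number in $[0,2^m)$, with its binary digits, is found in $O(m)$ steps. Any register can then be multiplied by this integer in $O(m)$ steps.

**Lemma 3.2.** *Let $v_j=\sum_{i=1}^bg_{ji}\beta_i$, $j=1,\dots,J$, with constants $0\le g_{ji}\le2^m$. For every integer $p\ge1$, a narrow program with $O(b+J(m+p+\log b))$ steps produces in succession numbers $\tilde v_j\ge0$ with $0\le v_j-\tilde v_j\le2^{-p}$.*

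**Proof:** Let $p':=p+\lceil\log b\rceil$, $G_{ji}:=\lfloor2^{p'}g_{ji}\rfloor$, and $Z:=2^{m+p'+\lceil\log b\rceil+1}$. The integers $V_j:=\sum_iG_{ji}\beta_i$ lie in $[0,Z)$, and
$$\sum_jV_jZ^{-j}=\sum_{i=1}^b\beta_i\Big(\sum_jG_{ji}Z^{-j}\Big).$$
The inner sums are constants, so this number is computed in $O(b)$ steps. We read its digits $V_j$ in $O(\log Z)$ steps each and set $\tilde v_j:=2^{-p'}V_j$. $\square$

**Lemma 3.3.** *A network of width $O(1)$ and depth $O(b)$ maps every $x\in[0,1]$ to three pairs $(\xi,y)$, at least two of which satisfy*
$$\xi\in\Xi,\qquad 0\le y\le2/Q,\qquad x\equiv\xi+y\pmod1. \tag{4}$$

**Proof:** For $\tau\in\{0,1/3,2/3\}$, put $z:=Q(x+1)-\tau$. A binary search for $X:=\lfloor z\rfloor$ compares $z$ with $b+2$ integers. In these comparisons, replace $\mathbf 1_{\{u\ge0\}}$ by $(4u+1)_+-(4u)_+$, which agrees with it outside $(-1/4,0)$. All digits of $X$ are then correct if $\{z\}\le3/4$, and this holds for at least two values of $\tau$. We take $\xi:=\{X/Q\}$, formed from the last $b$ digits, and $y:=x+1-X/Q$. $\square$

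It is therefore enough to construct a network that works under (4). We apply a copy to each of the three pairs and take the median of the corresponding outputs. This preserves exactness, and also any error bound.

### 3.2 Proof of Theorem 3.1

For an integer $h\ge1$, let $Y:=2^h$ and $t:=\lceil b/h\rceil$, and write
$$\xi=\sum_{s=1}^tx_sY^{-s},\qquad n_j=\sum_{i=0}^{t-1}\nu_{ji}Y^i,\qquad x_s,\nu_{ji}\in\{0,\dots,Y-1\}. \tag{5}$$
Suppose that we have computed $v_j\in[0,2^m]$ with $v_j\equiv n_j\xi\pmod 1$. Then
$$\mathcal C(n_jx+\phi)=\mathcal C(v_j+n_jy+\phi),\qquad 0\le\phi\le1,$$
and by (3) this costs a further size $O(m)$. This covers $\mathcal C_{n_j}$, $\mathcal S_{n_j}$, and the terms of $G_\Lambda$. We give one construction for each term of the minimum in $\Phi$.

**Case 1:** Take $h:=\lceil\sqrt b\rceil$ and
$$v_j:=\sum_{s=1}^t\{n_jY^{-s}\}\,x_s\in[0,tY). \tag{6}$$
This is a block form of the modular range reduction used in computer arithmetic [7]. The digits $x_s$ are extracted once for all $j$. The total size is $O(b+kt+k(h+\log t))=O(\ell+k\sqrt\ell)$.

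**Case 2:** Take $h:=\lfloor\log k\rfloor$ and, as for addition chains [13], tabulate $\{\nu Y^i\xi\}$ for $0\le\nu\le Y$ and $0\le i<t$. Each new entry is the sum modulo one of two earlier entries, so the table has size $O(tY)=O(tk)$. Now $v_j:=\sum_i\{\nu_{ji}Y^i\xi\}$ lies in $[0,t]$. The total size is $O(b+kt)=O(\ell+k\ell/\log k)$.

**Case 3:** If $\varepsilon>0$, take $v_j:=\sum_i\{n_j2^{-i}\}\beta_i\in[0,b]$. Replace it by the number $\tilde v_j$ of Lemma 3.2, with $p:=\lceil\log(4/\varepsilon)\rceil$. Since $\mathcal C$ has Lipschitz constant 4, the error is at most $\varepsilon$. The size is $O(b+k(p+\log b))=O(\ell+k\log(1/\varepsilon))$. $\square$

## 4. The square root cannot be improved

**Theorem 4.1.** *Let $0\le\varepsilon\le1/\ell$. For most $\Lambda$,*

**(i)** $N(\Lambda,\varepsilon)\ge c\,\Phi(k,\lambda,\varepsilon)$;

**(ii)** $N(G_\Lambda)\ge c\,\Phi(k,\lambda,0)$.

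The idea is to examine the network at very few points, chosen so that together they reveal all $k\ell$ binary digits of the frequencies. With $t$ points, each neuron accounts for $t$ bits through the patterns. Each parameter accounts for about $\ell/t+\log(k\ell)$ bits.

### 4.1 A counting lemma

We use Warren's theorem [18] in the form given in [8]: $m\ge r$ real polynomials of degree at most $D$ in $r$ variables have at most $(8\mathrm eDm/r)^r$ sign vectors in $\{-,0,+\}^m$. By repeating polynomials, the bound $(8\mathrm eDm)^r$ holds for all $m\ge1$.

In this section and in §6, given an integer $1\le h\le\ell-1$, we set
$$t:=\lceil(\ell+1)/h\rceil\le2\ell/h,\qquad \xi_s:=2^{-sh},\quad s=1,\dots,t.$$

**Lemma 4.2.** *Let $\psi$ be either $\mathcal C$ or the fractional part. For $j\le k$ and $s\le t$, let $R_{js}=P_{js}/P^*_{js}$ be a quotient of real polynomials of degree at most $D$ in $r$ variables. There are at most $4^{kt}(CDkt2^h)^r$ tuples $(n_1,\dots,n_k)\in\{1,\dots,\lambda\}^k$ for which some $\theta\in\mathbb R^r$ makes all denominators nonzero and satisfies*
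$$|R_{js}(\theta)-\psi(n_j\xi_s)|\le2^{-h}\qquad\text{for all }j,s. \tag{7}$$

**Proof:** The polynomials $P^*_{js}(P_{js}-i2^{-h}P^*_{js})$, with integers $|i|\le2^{h+1}$, have at most $(CDkt2^h)^r$ sign vectors. Under (7), a sign vector confines each $\psi(n_j\xi_s)$ to an interval of length $3\cdot2^{-h}$. For either choice of $\psi$, this leaves at most four values of $\lfloor2^h\{n_j\xi_s\}\rfloor$. For $s=1,\dots,t$, these integers are the digits of $n_j$ in base $2^h$, so they determine $n_j$. $\square$

We shall apply the lemma three times, to tuples that admit a network of size at most $N\le k\ell$ with at most $U$ neurons. Each time we verify the following property.

**(P)** *The tuple satisfies (7) for a system $(R_{js})$ with $r\le3N$ and $D\le2kN$. The system belongs to a list, independent of the tuple, with at most $(N+k)^{CN}4^{t(U+k)}$ members.*

By Lemma 4.2, the logarithm of the number of such tuples is at most
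$$2tU+4kt+CN\big(h+\log(k\ell)\big). \tag{8}$$
There are $k!\binom\lambda k\ge(\lambda/3)^k$ tuples with distinct entries. Hence, if (8) is at most $k\ell/2$, the proportion of sets $\Lambda$ admitting such a network is at most $(3/\sqrt\lambda)^k\le9/\lambda$.

### 4.2 Proof of Theorem 4.1

There are at most $(N+k)^{CN}$ graphs of size at most $N$ with labeled inputs and outputs. In case (i), choose a valid pattern at each $\xi_s$, which gives at most $2^{tU}$ possibilities. The output approximating $\mathcal C(n_j\xi_s)$ is then a prescribed polynomial in the parameters. This proves (P) with $\psi=\mathcal C$.

In case (ii), fix $x=\xi_s$ and consider the point $\phi^s\in[0,1]^k$ with coordinates $\phi^s_j:=1-\{n_j\xi_s\}$. It is a strict local maximum of $G_\Lambda(\xi_s,\cdot)$. Choose a pattern valid there, and let $\Pi$ be the polytope of all $\phi\in[0,1]^k$ at which it is valid. Since $G_\Lambda(\xi_s,\cdot)$ is affine on $\Pi$, the point $\phi^s$ is not interior to any segment in $\Pi$. It is therefore a vertex.

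Consequently, $\phi^s$ is the unique solution of $k$ of the at most $U+2k$ constraints defining $\Pi$, taken as equations. Cramer's rule expresses all the numbers $\{n_j\xi_s\}$, $j\le k$, as quotients of polynomials of degree at most $kN$ in the parameters. For each $s$, there are at most $2^U2^{U+2k}$ choices of pattern and constraints. This proves (P) with $\psi$ the fractional part.

We now treat both cases together, with $\varepsilon=0$ in (ii). Put
$$M:=\min\{\log(1/\varepsilon),\sqrt\ell,\ell/\log k\},\qquad h:=\lfloor\min\{\log(1/\varepsilon),\sqrt\ell\}\rfloor,\qquad U=N:=ckM.$$
Then $\varepsilon\le2^{-h}$, $M\le2h$, and $h\ge\log\ell-1$. Also $M(h+\log(k\ell))\le3\ell$. Thus (8) is at most
$$(8c+8/h+3Cc)\,k\ell\le k\ell/2$$
when $c$ is small and $\lambda$ is large. The size therefore exceeds $ckM$, except for a proportion $9/\lambda$ of the sets.

Finally, except for a proportion $1/\lambda$ of the sets, some $n_j\ge\sqrt\lambda$. In (i), the corresponding output alternates in sign at $2n_j+1$ points, so it has at least $2n_j$ pieces. In (ii), $2\mathcal C_{n_j}$ is the difference of two restrictions of $G_\Lambda$ to lines, obtained by changing $\phi_j$ from $0$ to $1/2$. In both cases the network has at least $\log n_j\ge\ell/2$ neurons. The two lower bounds together give the theorem. $\square$

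**Remark 4.1.** Take $\lambda=2^k$. Then $G_\Lambda$ has $2^{O(k)}$ linear regions and is specified by $k^2$ bits. Counting regions gives a lower bound of order $k$ only. So does the general bound $O(N^2)$ for the VC dimension [8]. The true size is of order $k^{3/2}$ for most $\Lambda$, while separate subnetworks use order $k^2$.

**Remark 4.2.** Square roots obtained by balancing two costs are familiar from polynomial evaluation [12]. Here the balance is between neurons and weights.

## 5. Networks of prescribed width produce sums without forming their terms

The construction (6) keeps all the digits $x_s$ available at once, which requires a growing width. For sums, we can avoid this by exchanging the order of summation.

**Theorem 5.1.** *There is an absolute constant $W_0$ with the following properties.*

**(i)** *For every $\Lambda$, we have $\mathcal F_\Lambda\subset\Upsilon^{W_0,L}$ with*
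$$L\le C\big(k\sqrt{\ell\log\ell}+\ell\sqrt k\big).$$

**(ii)** *Suppose that*
$$W\ge W_0,\qquad W^2\ell\le k\le2^{\sqrt{\ell/W}}. \tag{9}$$
*For most $\Lambda$, we have $\mathcal F_\Lambda\subset\Upsilon^{W,L}$ with $n(W,L)\le Ck\sqrt{W\ell}$.*

For example, when $k\asymp\ell^3$, condition (9) allows all widths from $W_0$ to $c\ell/\log^2\ell$. We reduce both statements to the computation of $k$ signs and then prove (ii). The proof of (i) is completed in the appendix.

### 5.1 Reduction to signs

We use the notation (5), with $1\le h\le5b$, and define
$$\kappa_{js}:=4\{n_jY^{-s}\},\qquad u_j:=\sum_{s=1}^t\kappa_{js}x_s,\qquad m_j:=\lfloor u_j\rfloor .$$
Thus $u_j\equiv4n_j\xi\pmod4$ and $0\le u_j<4tY$.

**Lemma 5.2.** *Divide $\{1,\dots,k\}$ into $w$ groups of at most $k':=\lceil k/w\rceil$ indices. Suppose that, for each group, a narrow program with $T$ steps computes the list of its $m_j$. Then $\mathcal F_\Lambda\subset\Upsilon^{Cw,L}$ with*
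$$L\le C\big(T+b+k'(h+\log t+t/w)\big).$$
*For sums $F=\sum_j(a_j\mathcal C_{n_j}+a'_j\mathcal S_{n_j})$ with coefficients in $[-1,1]$, each parameter is a constant or a linear function of one pair $(a_j,a'_j)$.*

**Proof:** By rescaling the output, we may assume that the coefficients lie in $[-1,1]$. No test will depend on them, so the constant $K$ in the gates can be chosen uniformly.

The function $\varphi_j(u):=a_j\mathcal C(u/4)+a'_j\mathcal S(u/4)$ has period 4 and is affine between consecutive integers. Hence
$$\gamma_j:=\varphi_j(m_j),\qquad \alpha_j:=\varphi_j(m_j+1)-\varphi_j(m_j)$$
depend on $\xi$ only through $m_j\bmod4$. The affine piece of $F$ to the right of $\xi$ is
$$A_\xi(y):=F(\xi)+F'(\xi+)y=\sum_j\big[\gamma_j+\alpha_j(4n_jy-m_j)\big]+\sum_{s=1}^tx_s\sum_j\alpha_j\kappa_{js}. \tag{10}$$

We compute (10) with $w$ parallel *channels* of $O(1)$ registers, one for each group. Each channel computes its $m_j$, its part of the first sum, and a list of the residues $m_j\bmod4$. This takes $O(T+k'(h+\log t))$ steps. We also assign at most $\lceil t/w\rceil$ values of $s$ to each channel, which lists the corresponding digits $x_s$ in $O(b)$ steps.

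The second sum is computed in $\lceil t/w\rceil$ rounds. In a round, each channel holds an accumulator for one of its values of $s$, and all channels run through copies of their lists of residues. At each of the $k'$ stages, every channel forms the four indicators of its current residue. Since $\alpha_j$ is a linear combination of these indicators, a single affine step adds the contributions $\alpha_j\kappa_{js}$ of all current indices $j$ to all accumulators. At the end of the round, each channel multiplies its accumulator by $x_s$ in $O(h)$ steps and adds the result to its total. All rounds together take $O(k'\lceil t/w\rceil+b)$ steps. One more step adds the totals.

It remains to pass from (10) to $F$, which we extend periodically. Its breakpoints have the form $m/(4n_j)$, so distinct ones are at least $1/(4\lambda^2)>2/Q$ apart. Put
$$\xi':=\{\xi+2/Q\},\qquad d(y):=A_{\xi'}(y-2/Q)-A_\xi(y),\qquad \Delta:=d(1)-d(0).$$
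If $(\xi,\xi+2/Q]$ contains a breakpoint $\xi+y_0$, then $d(y)=\Delta(y-y_0)$ and $F(\xi+y)=A_\xi(y)+\Delta(y-y_0)_+$ for $0\le y\le2/Q$. If it contains none, then $d=0$ and $\Delta=0$. In both cases,
$$F(\xi+y)=A_\xi(y)+\operatorname{median}(0,d(y),\Delta),\qquad 0\le y\le2/Q.$$
This requires a bounded number of evaluations of (10), and Lemma 3.3 completes the construction. The statement about the parameters follows from the description of the steps. $\square$

Each $u_j$ is a linear form in the bits $\beta_i$, with coefficients in $[0,4Y]$. Given $\delta=2^{-p}\le1/4$, Lemma 3.2 provides numbers $\tilde u_j$ with $0\le u_j-\tilde u_j\le\delta$, in $O(b+k'(h+p+\log b))$ steps for each group. Set $c_j:=\lfloor\tilde u_j+1/2\rfloor$ and $e_j:=u_j-c_j$. Then
$$|e_j|\le3/4,\qquad e_j\equiv4n_j\xi\pmod1,\qquad m_j=c_j-\mathbf 1_{\{e_j<0\}}. \tag{11}$$
Only the signs of the $e_j$ remain to be found. The difficulty is that many of these numbers may be extremely small at the same $\xi$.

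### 5.2 Proof of Theorem 5.1 (ii)

Choose $w\asymp W$ so that the width in Lemma 5.2 is at most $W$, and put
$$h:=\lceil\sqrt{\ell/W}\rceil,\qquad p:=2h+4,\qquad R:=\lceil2b/h\rceil .$$
By (9), $\log\ell\le\log k\le h$. If $|\tilde u_j-c_j|>\delta$, then $e_j$ has the sign of $\tilde u_j-c_j$. Otherwise we call $j$ *doubtful*. In that case $|e_j|\le2\delta$, so $e_j$ is the difference between $4n_j\xi$ and its nearest integer, and $n_j$ belongs to
$$E_\xi:=\{1\le n\le\lambda:\ \|4n\xi\|\le2\delta\}.$$

Consider the origin and the lattice points $(n,m)$, where $n\in E_\xi$ and $m$ is the integer nearest to $4n\xi$. They lie in a parallelogram of area $4\delta\lambda$. If they are collinear, all the numbers $4n\xi-m=n(4\xi-m/n)$ have the same sign. If they are not, Pick's formula shows that their convex hull has area at least $(|E_\xi|-1)/2\ge|E_\xi|/4$. Hence $|E_\xi|\le16\delta\lambda=2^{-2h}\lambda$.

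In the second case, a random $\Lambda$ contains $R$ or more elements of $E_\xi$ with probability at most
$$(k2^{-2h})^R\le2^{-hR}\le Q^{-2}.$$
Summing over $\Xi$, we find that all but a proportion $1/Q$ of the sets $\Lambda$ have the following property. For every $\xi\in\Xi$, either fewer than $R$ indices are doubtful, or all doubtful $e_j$ have the same sign.

For such $\Lambda$, each channel lists the frequencies $n_j$ of its first $R$ doubtful indices. These are prescribed strings, so this takes $O(k')$ steps. For each listed frequency, it computes $\{4n_j\xi\}$ exactly in $O(b)$ steps and obtains the sign of $e_j$. Any further doubtful index receives the last sign found. Lemma 5.2 therefore applies with $T=O(k'h+Rb)$.

Since $t/w=O(h)$ and $Rb=O(\ell^2/h)=O(\ell Wh)$, we obtain
$$L\le C(kh/W+\ell Wh)\le2Ckh/W,$$
where we used $W^2\ell\le k$. Thus $n(W,L)=O(kWh)=O(k\sqrt{W\ell})$. $\square$

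### 5.3 Networks that form the terms

We say that a fully connected network *forms* a function if that function is, on $[0,1]$, an affine combination of the neurons of one hidden layer. The networks of [6] form every $\mathcal C_n$, $n\in\Lambda$. The next result shows that their depth has the optimal order among fixed width networks with this property.

**Proposition 5.3.** *Fix $W$, let $\lambda\ge\lambda_0(W)$, and suppose that $W+1\le k\le\lambda^{1/(4W+4)}$. For most $\Lambda$, every network of width $W$ and depth $L$ that forms all $\mathcal C_n$, $n\in\Lambda$, satisfies $L\ge c(W)\,k\ell$.*

The proof is given in the appendix.

## 6. The cost of selecting the parameters

To use an inclusion $\mathcal F_\Lambda\subset\Upsilon^{W,L}$, one must turn the coefficients of a sum into weights. We now count this work along with the size.

**Definition 6.1.** A *scheme* for $\Lambda$ consists of a network graph with one input and one output, together with a fixed sequence of operations. The sequence starts from the coefficients $(a,a')\in(-1,1)^{2k}$, and each operation applies a differentiable function of two variables to earlier values. Each weight and bias is a constant, a coefficient, or the result of an operation. For all $(a,a')$, the network must produce $\sum_j(a_j\mathcal C_{n_j}+a'_j\mathcal S_{n_j})$ on $[0,1]$. The *cost* is the size plus the number of operations.

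The constants and the differentiable functions may depend on $\Lambda$ in any way, free of charge. The constructions of [6] and of §5 are schemes whose cost is comparable to their size.

**Theorem 6.1.** *For most $\Lambda$, the following statements hold.*

**(i)** *The least cost of a scheme is of order $\Phi(k,\lambda,0)$.*

**(ii)** *Under (9), the least cost of a scheme with a fully connected graph of width $W$ is of order $k\sqrt{W\ell}$.*

**Proof:** For the upper bound in (i), combine the outputs of the network of Theorem 3.1 using the coefficients as weights. The upper bound in (ii) follows from §5.2 and the last statement of Lemma 5.2.

For the lower bounds we differentiate with respect to the coefficients, an idea taken from Baur and Strassen [4]. Consider a scheme of cost at most $N\le k\ell$ with at most $U$ neurons. For each choice of patterns at $\xi_1,\dots,\xi_t$, the coefficient vectors for which all these patterns are valid form a relatively closed subset of $(-1,1)^{2k}$. Finitely many such sets cover the cube, so one of them has an interior point. Near this point,
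$$P_s(\theta(a,a'))=\sum_j\big(a_j\mathcal C(n_j\xi_s)+a'_j\mathcal S(n_j\xi_s)\big),$$
where $\theta$ is the vector of parameters and the polynomial $P_s$ is determined by the graph and the pattern at $\xi_s$. Differentiating at this point gives
$$\mathcal C(n_j\xi_s)=\sum_i\frac{\partial P_s}{\partial\theta_i}(\theta)\,\frac{\partial\theta_i}{\partial a_j}.$$

Regard the values of the two partial derivatives of each operation as additional variables. By the chain rule, $\partial\theta_i/\partial a_j$ is a polynomial in these variables, determined by the wiring of the operations. The right side is therefore a polynomial of degree at most $2N$ in at most $3N$ variables. There are at most $(N+k)^{CN}$ choices of graph and wiring, and at most $2^{tU}$ choices of patterns. This proves (P).

The lower bound in (i) now follows as in §4.2. The term $\ell$ comes from taking a single nonzero coefficient.

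In (ii), a graph of size at most $N$ has at most $U:=W+2N/W$ neurons, where the term $W$ accounts for $L=1$. Take $h:=\lceil\sqrt{\ell/W}\rceil$ and $N:=ck\sqrt{W\ell}$. By (9), we have $W\le k$, $N\le k\ell$, and $\log\ell\le\log k\le h\le2\sqrt{\ell/W}$. Hence (8) is at most
$$4tN/W+6kt+3CNh\le(8c+12/\log\ell+6Cc)\,k\ell\le k\ell/2$$
for small $c$ and large $\lambda$. $\square$

Thus the dependence on the width observed in [6, Remark 6.1] is unavoidable for schemes, and in the range (9) its order is $\sqrt W$.

Two questions remain. The first is whether the inclusion $\mathcal F_\Lambda\subset\Upsilon^{W,L}$ alone forces the same lower bound, with unlimited computation on the coefficients. Theorem 4.1 needs no such restriction, but it concerns several outputs or several variables. The second is whether the upper bounds survive a restriction on the magnitude of the weights. As in [6], we have allowed arbitrary real weights, and those in our gates are very large.

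## 7. Appendix

### 7.1 Proof of Theorem 5.1 (i)

We use the notation of §5.1 with $w=1$ and
$$p:=\lceil2b/k\rceil+\lceil\log b\rceil+7,\qquad h:=\lceil2\sqrt{bp}\rceil .$$
Since $p\le4b$, we have
$$p\le h\le5b,\qquad Y\ge1/\delta\ge128t,\qquad tp=O(h),\qquad tb\le tkp=O(kh).$$
Moreover, $kh=O(k\sqrt{\ell\log\ell}+\ell\sqrt k)$. By Lemma 5.2 and (11), it suffices to find all the signs of the $e_j$ with a narrow program of $O(kh)$ steps. We first estimate the magnitude of each $e_j$. We then pack the leading digits of all the $e_j$ into one register, and finally read them out.

**Step 1: Magnitudes.** Locating a leading digit by random tests is familiar from communication complexity [11]. We fix the random choices in advance, as in [1].

Put $r_{j0}:=1$, and choose $r_{js}\in\{0,\dots,Y^s-1\}$, $1\le s\le t$, uniformly and independently. For a given $\xi$, call a pair $(j,s)$ with $s\ge1$ a *miss* if
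$$Y^{-s}\le|e_j|<3\delta\qquad\text{and}\qquad\|r_{js}e_j\|<3\delta .$$
Under the first condition, the numbers $r|e_j|$, $0\le r<Y^s$, come within $3\delta$ of at most $Y^s|e_j|+2\le3Y^s|e_j|$ integers. Each such integer is within $3\delta$ of at most $6\delta/|e_j|+1\le9\delta/|e_j|$ of them. So a miss has probability at most $27\delta$. The $e_j$ do not depend on the $r_{js}$, so the misses are independent. The probability of at least $k$ misses is therefore at most
$$\binom{kt}{k}(27\delta)^k\le(81t\delta)^k\le Q^{-2}.$$
We can thus fix the $r_{js}$ so that, for every $\xi\in\Xi$, the numbers $\mu_j$ of misses with first index $j$ satisfy
$$\sum_j\mu_j<k. \tag{12}$$

By (11), $r_{js}e_j\equiv\sum_i\{4r_{js}n_j2^{-i}\}\beta_i\pmod1$. Lemma 3.2 therefore yields numbers $\tau_{js}$ within $\delta$ of $\|r_{js}e_j\|$, for all $j$ and $0\le s\le t$, in $O(b+ktp)=O(kh)$ steps. Let $s_j$ be the least $s$ with $\tau_{js}\ge2\delta$, or $t$ if there is none. We claim that
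$$|e_j|\ge\delta Y^{-s_j}\ \text{ if }s_j<t,\qquad\text{and}\qquad |e_j|<Y^{\mu_j+1-s_j}\ \text{ always}. \tag{13}$$
The first inequality follows from $\delta\le\|r_{js_j}e_j\|\le Y^{s_j}|e_j|$.

If the second fails, then $s_*:=s_j-\mu_j-1$ satisfies $Y^{-s_*}\le|e_j|<1$, so $s_*\ge1$. In particular $\tau_{j0}<2\delta$. Together with $|e_j|\le3/4$, this gives $|e_j|<3\delta$. All the $\mu_j+1$ pairs $(j,s)$ with $s_*\le s<s_j$ are then misses, a contradiction.

**Step 2: Packing.** Let $\pi_{jq}:=\sum_{s-i=q}\nu_{ji}x_s$. By (5),
$$u_j=4\sum_{q=1}^t\pi_{jq}Y^{-q},\qquad 0\le\pi_{jq}\le t(Y-1)^2.$$
Put $d_j:=\min\{t,s_j+3\}$ and define the integer
$$z_j:=4\sum_{q=1}^{d_j}\pi_{jq}Y^{d_j-q}-c_jY^{d_j}.$$
Summing the omitted terms gives $0\le Y^{d_j}e_j-z_j<4tY<Y^2$. If $d_j=t$, this difference is zero. If $d_j<t$, then (13) gives $Y^{d_j}|e_j|\ge\delta Y^3\ge Y^2$. In both cases $z_j$ and $e_j$ have the same sign. By (11) and (13), we also have
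$$|z_j|\le\min\{Y^{t+2},\,Y^{\mu_j+5}\}. \tag{14}$$

We now compute $\zeta:=\sum_jz_jZ^{-j}$, where $Z:=Y^{t+3}$, without computing the $z_j$ separately. For a complex number $\omega$ with $\omega^{2t}=1$, let
$$\hat\nu_j(\omega):=\sum_i\nu_{ji}\omega^i,\qquad \hat x(\omega):=\sum_sx_s\omega^{-s}.$$
The differences $s-i$ lie in $[2-t,t]$, so $\pi_{jq}=\frac1{2t}\sum_\omega\hat\nu_j(\omega)\hat x(\omega)\omega^q$ for $1\le q\le t$. Summing a geometric series, we find
$$\zeta=\frac2t\sum_\omega\hat x(\omega)\sum_j\frac{Z^{-j}\,\omega\,\hat\nu_j(\omega)}{Y-\omega}\big(Y^{d_j}-\omega^{d_j}\big)-\sum_jZ^{-j}c_jY^{d_j}.$$

A complex number occupies two registers, and the fractions in this formula are constants. The powers $Y^{d_j}$ and $\omega^{d_j}$ are obtained from the binary digits of $d_j$ by $O(\log 2t)$ conditional multiplications by constants. Thus, for each $\omega$, the inner sum takes $O(k\log2t)$ steps. Multiplying it by $\hat x(\omega)$ takes $O(b)$ steps, since $\hat x(\omega)$ is a linear form in the bits $\beta_i$. The last sum takes $O(kh)$ steps. The total is $O(tkp+tb+kh)=O(kh)$.

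**Step 3: Unpacking.** Reading every binary digit of $\zeta$ would be too expensive, so we skip the leading zeros of each $z_j$. By (14), the tails $\eta_j:=\sum_{i>j}z_iZ^{j-i}$, $0\le j\le k$, satisfy $|\eta_j|\le2/Y<1/2$. Also $\eta_0=\zeta$ and $Z\eta_{j-1}=z_j+\eta_j$.

To recover $z_j$, start from $(z,\rho,J):=(0,\eta_{j-1},(t+3)h)$ and repeat the following until $J=0$.

- If $J\ge h$ and $|Y\rho|\le1/2$, make the *long move* to $(Yz,\,Y\rho,\,J-h)$.
- Otherwise, let $\iota\in\{-1,0,1\}$ be an integer nearest to $2\rho$, and make the *short move* to $(2z+\iota,\,2\rho-\iota,\,J-1)$.

Both moves preserve the conditions
$$z\in\mathbb Z,\qquad|\rho|\le1/2,\qquad2^J(z+\rho)=z_j+\eta_j.$$
When $J=0$, they force $z=z_j$ and $\rho=\eta_j$. We record the sign of $z$, reset $z$ and $J$, and continue with the next index.

For each $j$ there are at most $t+3$ long moves. At the first short move we have $z=0$, and either $J<h$ or $2^J/(2Y)<|z_j|+1/2$. By (14), $J\le(\mu_j+7)h$ at that moment, and this bounds the number of short moves. In view of (12), all indices together require at most $k(t+3)+8kh=O(kh)$ moves, for every $\xi$. The instructions do not depend on $j$, so they form a single loop with a fixed body. This gives the required narrow program. $\square$

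### 7.2 Proof of Proposition 5.3

Let $r:=W+1$ and $M:=\lfloor\lambda^{1/(4r)}\rfloor$. The probability that some $r$ elements of a random $\Lambda$ satisfy a nontrivial integer relation with coefficients in $[-M,M]$ is at most
$$k^r(2M+1)^r/(\lambda-r)\le\lambda^{-1/3}.$$
Assume that there is no such relation, and let $n_1,\dots,n_r$ be any $r$ elements of $\Lambda$. For every $z\in\mathbb R^r$, only the constant Fourier coefficients contribute to
$$\int_0^1\prod_{i=1}^r\cos^{2M}\big(\pi(n_ix-z_i)\big)\,dx=\Big(4^{-M}\binom{2M}M\Big)^r\ge(2M+1)^{-r}.$$
Since $\cos^2(\pi u)\le\exp(-\pi^2\|u\|^2)$, some $x$ satisfies $\pi^2M\sum_i\|n_ix-z_i\|^2\le r\ln(2M+1)$. For large $\lambda$, the curve
$$\Gamma:=\{(\mathcal C_{n_1}(x),\dots,\mathcal C_{n_r}(x)):\ 0\le x\le1\}$$
therefore passes within $M^{-1/3}$ of every point of $[-1,1]^r$. A comparison of volumes shows that at least $c(W)M^{1/3}$ hyperplanes are needed to cover $\Gamma$.

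Suppose that these $r$ waves are formed in layers $i,\dots,i+\Delta$. For each pattern of the last $\Delta$ of these layers, all $r$ waves are affine functions of the $W$ neurons of layer $i$. Since $W<r$, the curve $\Gamma$ is covered by $2^{W\Delta}$ hyperplanes. It follows that $\Delta\ge c(W)\ell$.

Finally, order the $k$ waves by the layers in which they are formed, and take $\lfloor k/r\rfloor$ consecutive groups of $r$ waves. The corresponding values of $\Delta$ add up to at most $L$. Hence $L\ge c(W)k\ell$. $\square$
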